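# A Derivative-Free Proof of the Bias Formula for the Santos–De Pierro Parameter Choice Method

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short proof of the formula of Santos and De Pierro for the bias of their randomized estimator of the Kullback-Leibler risk. The bias is linear in the influence operator and vanishes on affine maps, so no expansions, Jacobians or traces are needed. We assume only that the noise has Poisson mean and covariance, that the Gaussian probe is independent of the data, and that the quantities involved are defined and integrable. Under the quadratic remainder bound used in the original proof, the constant is explicit.

**Keywords:** regularization, Poisson noise, risk estimation, stopping criterion, EM algorithm.

**2000 Mathematics Subject Classification:** 47A52, 65F22.

## 1 Introduction

In many inverse problems an image $x$ has to be recovered from counts

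$$b=f(x)+\epsilon, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^m$ models the instrument and $\epsilon$ is noise. A regularization method supplies candidates $x_\lambda$, indexed by a penalty weight or an iteration number. A common way to select one is to minimize an estimate of the discrepancy between $f(x_\lambda)$ and $f(x)$. For the squared norm this leads to generalized cross-validation (Craven and Wahba, 1979), which Girard (1989) adapted to large problems by means of a random probe.

For Poisson data and the Kullback-Leibler divergence, Santos and De Pierro (2009) proposed a randomized estimator called REKL. Their Theorem 3.1 writes its bias as the sum of two remainder terms. The proof expands the influence operator three times, combines the expansions and their remainders, and cancels the Jacobian terms with two trace formulae.

Later results concern related estimators. Deledalle (2017) and Helou, Santos and Simões (2021) obtain estimators that are unbiased up to a constant from the Poisson identity of Hudson (1978). Deledalle (2017, Theorem 4.3) and Massa and Benvenuto (2021) prove asymptotic unbiasedness for estimators containing exact derivatives, assuming at least two derivatives. These results use more of the noise law than its first two moments, and they do not give the formula for REKL. The original proof is the only one that we know.

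Our proof uses a classical device from the theory of quadrature, associated with Peano (see Davis, 1963): a linear error functional that vanishes on affine maps is unchanged when an affine map is subtracted from its argument. It then suffices to test the functional on constants and coordinate functions. The two facts that enter are also known. The covariance form of the prediction error appears in Efron (2004), and the symmetry of the normalized probe is the basis of Girard's method. Santos and De Pierro use both.

Section 2 fixes the setting and Section 3 contains the whole proof. Section 4, which the theorem does not depend on, gives an application at high counts. Section 5 compares the two proofs.

## 2 The Problem and Mathematical Preliminaries

Write $\mu=f(x)$. The noise is only required to satisfy

$$E(\epsilon)=0,\qquad E(\epsilon\epsilon^t)=\mathrm{diag}(\mu). \tag{2.1}$$

The log-likelihood and the Kullback-Leibler divergence are

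$$L(p,q)=\sum_{i=1}^m(p_i\log q_i-q_i),\qquad \mathrm{KL}(p,q)=L(p,p)-L(p,q), \tag{2.2}$$

with $0\log 0=0$. Let $x_\lambda(y)$ be the reconstruction from data $y$, and put $x_\lambda=x_\lambda(b)$. For fixed $\lambda$, the influence operator is $A(y)=\log f(x_\lambda(y))$, the logarithm being taken componentwise.

Fix $\delta>0$ and let $w\sim\mathcal N(0,I_{m\times m})$ be independent of $b$. For $F:\mathbb R^m\to\mathbb R^m$ put

$$\Delta F=\frac{F(b+\delta w)-F(b-\delta w)}{2\delta}.$$

The estimator is

$$\mathrm{REKL}(\lambda)=-\frac1m L(b,f(x_\lambda))+\frac{w^t\mathrm{diag}(b)\,\Delta A}{w^tw}. \tag{2.3}$$

Equation (2.8) of the original paper prints $b\pm w$, but its expansions and its implementation use $b\pm\delta w$, as we do.

The original statement presupposes that its terms make sense. Accordingly, we take $A$ to be measurable and almost surely defined at $b$ and $b\pm\delta w$, and we take $\mathrm{KL}(\mu,f(x_\lambda))$ and the two terms of (2.3) to be integrable. Norms are Euclidean, and $e_1,\dots,e_m$ is the standard basis.

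## 3 Main Theoretical Result

The first assertion below contains Theorem 3.1 of Santos and De Pierro, with $U$ and $V$ standing for their two terms $O_\lambda(\cdot)$. Their hypothesis that $A$ is continuously differentiable near $\mu$ is dropped, and so is the additional term $2\delta|\epsilon^tw|$ in their bound for $V$. The other assertions identify the remainders and the constant.

**Theorem 3.1.** *In the setting of Section 2, for each $\lambda$ there are random vectors $U,V$ and a constant $M>0$ such that*

$$E(\mathrm{REKL}(\lambda))+\frac1mL(\mu,\mu)=\frac1mE\big(\mathrm{KL}(\mu,f(x_\lambda))\big)+\frac1mE(\epsilon^tU)+E\left(\frac{w^t\mathrm{diag}(b)V}{w^tw}\right), \tag{3.1}$$

$$\|U\|\le M\,\epsilon^t\epsilon,\qquad \|V\|\le M(\epsilon^t\epsilon+\delta^2w^tw). \tag{3.2}$$

*Moreover, let $P$ be any affine map and let $R=A-P$.*

*(a) Identity (3.1) holds with $U=-R(b)$ and $V=\Delta R$.*

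*(b) If $\|R(y)\|\le C\|y-\mu\|^2$ almost surely at $y=b$ and $y=b\pm\delta w$, then this pair satisfies (3.2) with $M=C\max(1,1/\delta)$.*

**Proof.** The random variable

$$Z(F)=\frac{w^t\mathrm{diag}(b)\,\Delta F}{w^tw}-\frac{\epsilon^tF(b)}m$$

is linear in $F$. Since $L(b,f(x_\lambda))-L(\mu,f(x_\lambda))=\epsilon^tA(b)$, the definitions give

$$\mathrm{REKL}(\lambda)+\frac1mL(\mu,\mu)-\frac1m\mathrm{KL}(\mu,f(x_\lambda))=Z(A). \tag{3.3}$$

The affine maps are spanned by $y\mapsto e_i$ and $y\mapsto(y_j-\mu_j)e_i$, on which $Z$ takes the values

$$-\frac{\epsilon_i}m\qquad\text{and}\qquad b_i\frac{w_iw_j}{w^tw}-\frac{\epsilon_i\epsilon_j}m. \tag{3.4}$$

The mean of $w_iw_j/w^tw$ is $0$ for $i\ne j$, by a change of sign of $w_i$. It is $1/m$ for $i=j$, because these $m$ ratios have the same law and sum to one. By (2.1) and independence, both variables in (3.4) therefore have mean zero. Hence $EZ(A)=EZ(R)$. The two terms of $Z$ are separately integrable for $A$ and for $P$, so taking expectations in (3.3) proves (a).

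In (b), the bound for $U$ is the hypothesis at $y=b$, and

$$\|\Delta R\|\le\frac C{2\delta}\left(\|\epsilon+\delta w\|^2+\|\epsilon-\delta w\|^2\right)=\frac C\delta(\epsilon^t\epsilon+\delta^2w^tw).$$

To obtain the first assertion without the hypothesis of (b), take $V=0$, $U=c\min(1,\|\epsilon\|)\,\epsilon$ and $M=1+|c|$, where $c$ solves

$$c\,E\big(\min(1,\|\epsilon\|)\,\epsilon^t\epsilon\big)=m\,EZ(A).$$

The coefficient of $c$ is finite, and it is positive unless $\epsilon=0$ almost surely. In that case (2.1) gives $b=0$, so $Z(A)=0$ and $c=0$ works. □

The last step shows that an unspecified $M$, free to depend on $A$, $\delta$ and the noise law, says nothing about the size of the bias. The quantitative content of the theorem lies in (a) and (b).

These two parts recover all that the original proof establishes. When $P$ is the tangent map of $A$ at $\mu$, the hypothesis of (b) is exactly what equations (3.6)–(3.8) of that paper assert, and $U,V$ are its remainder terms. The factor $1/\delta$ is present there too, absorbed into $O_\lambda$ in its equation (3.10).

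We state the quadratic bound as a hypothesis because continuous differentiability does not imply it, as $A(y)=\|y-\mu\|^{3/2}e_1$ shows near $\mu$. Neither the first assertion nor (a) needs it.

## 4 Application to Emission Tomography

Massa and Benvenuto (2021) point out that the remainder in the REKL formula was not shown to be asymptotically negligible. Part (a) gives such a conclusion for operators that scale with the count level. Let $\beta=EZ(A)$ denote the bias.

**Corollary 4.1.** *Fix $m$, $\delta$ and $\nu\in(0,\infty)^m$. Let $G:\mathbb R^m\to\mathbb R^m$ be Lipschitz, and continuously differentiable near $\nu$. Suppose that $b$ has independent Poisson components with mean vector $N\nu$, and that $A(y)=G(y/N)+c_N$ for a constant vector $c_N$. Then $\beta\to0$ as $N\to\infty$. If $G$ is twice continuously differentiable near $\nu$, then $\beta=O(N^{-1/2})$.*

**Proof.** The integrability conditions hold because $A$ is Lipschitz and Poisson variables have all exponential moments. Let $r$ be $G$ minus its tangent map at $\nu$, and let $\omega(s)$ be the Lipschitz constant of $r$ on the closed ball of radius $s$ about $\nu$. Then $r(\nu)=0$, the function $\omega$ is bounded, and $\omega(s)\to0$ as $s\to0$.

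Apply (a) with $R(y)=r(y/N)$, and put $\rho=(\|\epsilon\|+\delta\|w\|)/N$. We have $\|R(b)\|\le\omega(\rho)\|\epsilon\|/N$ and $\|\Delta R\|\le\omega(\rho)\|w\|/N$, so

$$|\beta|\le E\left(\omega(\rho)\,\frac{\|\epsilon\|^2/m+\|b\|}{N}\right). \tag{4.1}$$

The fraction is bounded in $L^2$ for $N\ge1$, since $E(\epsilon_i^4)=\mu_i+3\mu_i^2$ and $E(b_i^2)=\mu_i+\mu_i^2$. Also $E(\rho^2)=O(1/N)$, so $\omega(\rho)\to0$ in $L^2$ by bounded convergence. The Cauchy-Schwarz inequality gives $\beta\to0$. In the twice differentiable case $\omega(s)/s$ is bounded on $(0,\infty)$, and the same inequality gives the rate. □

As an example, let $f(x)=Kx$, where $K=(a_{ij})$ is nonnegative and has no zero row or column. The EM iteration (Shepp and Vardi, 1982), started from a fixed positive image, is

$$x_j^{k+1}=\frac{x_j^k}{\sum_i a_{ij}}\sum_{i=1}^m\frac{a_{ij}y_i}{(Kx^k)_i}. \tag{4.2}$$

For positive data $y$ and $k\ge1$, induction shows that $x^k(y)$ is positive, smooth and homogeneous of degree one.

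The vectors $b\pm\delta w$ can have negative components, so a convention is needed for such inputs. Suppose that every input is clipped componentwise to $[N\alpha,N\gamma]$, where $\alpha,\gamma$ are fixed and $0<\alpha<\nu_i<\gamma$ for all $i$. If $\pi$ denotes clipping to $[\alpha,\gamma]^m$, then

$$A(y)=G(y/N)+(\log N)(1,\dots,1)^t,\qquad G(z)=\log\big(Kx^k(\pi z)\big).$$

This $G$ is Lipschitz, and it is smooth near $\nu$. For clipped EM with independent Poisson counts of mean $N\nu$, the bias at each fixed iteration is therefore $O(N^{-1/2})$. Massa and Benvenuto obtain the same rate for their estimator with exact derivatives.

## 5 Concluding Remarks

The original argument carries a Jacobian and three remainders through the whole calculation. Here the only expectations evaluated are those of the two scalars in (3.4), which do not involve the reconstruction method. The method enters afterwards, by linearity, and this is why differentiability can be dropped.

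The cancellation in (3.4) is the one behind the original trace formulae, reduced to a single entry. No proof of (a) can dispense with this fact, since it is the case $A=P$ of that statement. The argument uses the probe only through the relation $E(ww^t/w^tw\mid b)=I/m$, so Theorem 3.1 also holds when $w$ is a vector of independent random signs, independent of $b$.

## References

Craven, P. and Wahba, G. 1979. Smoothing noisy data with spline functions, *Numer. Math.* **31**: 377–403.

Davis, P. J. 1963. *Interpolation and Approximation*, Blaisdell, New York.

Deledalle, C.-A. 2017. Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family, *Electron. J. Stat.* **11**(2): 3141–3164. arXiv:1512.08191.

Efron, B. 2004. The estimation of prediction error: covariance penalties and cross-validation, *J. Amer. Statist. Assoc.* **99**: 619–632.

Girard, D. 1989. A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data, *Numer. Math.* **56**: 1–23.

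Helou, E. S., Santos, S. A. and Simões, L. E. A. 2021. Unbiased Bregman-risk estimators: application to regularization parameter selection in tomographic image reconstruction, arXiv:2109.08784.

Hudson, H. M. 1978. A natural identity for exponential families with applications in multiparameter estimation, *Ann. Statist.* **6**(3): 473–484.

Massa, P. and Benvenuto, F. 2021. Predictive risk estimation for the expectation maximization algorithm with Poisson data, *Inverse Problems* **37**: 045013. arXiv:2011.05965.

Santos, R. J. and De Pierro, Á. R. 2009. A new parameters choice method for ill-posed problems with Poisson data and its application to emission tomographic imaging, *Int. J. Tomogr. Stat.* **11**: 33–52.

Shepp, L. A. and Vardi, Y. 1982. Maximum likelihood reconstruction for emission tomography, *IEEE Trans. Med. Imaging* **1**(2): 113–122.
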